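# How Far from Gaussian Can a Value Distribution Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A posterior over Markov decision processes (MDPs) induces a distribution over the value of a policy. Luis et al. (2023b) learn this distribution through many quantiles, so as not to impose a Gaussian shape on it. We ask how much shape there is to learn, and answer the question for tabular MDPs with independent Dirichlet posteriors. Suppose that values lie in $[0,1]$ and that each uncertain state-action pair has posterior count at least $n$. Then the $\tau$-quantile of the value is within $C(1+z_\tau^2)/((1-\gamma)n)$ of a Gaussian quantile, where $z_\tau$ is the standard normal quantile and $C$ is universal. The MDP may have cycles and any number of states, and individual Dirichlet parameters may be arbitrarily small. The dependence on the count, horizon and quantile level is optimal. The same accuracy is attained by solving two linear systems in the mean MDP, whereas Epistemic Quantile-Regression can err by order $n^{-1/2}$ even without cycles.

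## 1. Introduction

In Bayesian reinforcement learning (RL), the value of a policy is random because the transition function is unknown. Its law, the *value distribution*, is the input to optimistic and risk-averse decision rules. Earlier methods summarized it by a mean and a variance. Luis et al. (2023b) proposed to learn all of it with Epistemic Quantile-Regression (EQR). They illustrated the method on bimodal and heavy-tailed examples, produced by hand-designed mixture posteriors.

Can such shapes arise from the standard Dirichlet posterior, which their Gridworld example uses? For a fixed MDP and unlimited data, the delta method gives a Gaussian limit. This says little about a large MDP. There the value is a rational function of more parameters than there are observations, most parameters have very skewed posteriors, and cycles reuse each parameter many times.

**Our contribution.** We determine the largest possible gap between a quantile of the value distribution and the matching Gaussian quantile, up to a universal constant. It is $1+z_\tau^2$ times a coverage ratio: the number of times one episode uses a state-action pair, divided by that pair's posterior count. In Wasserstein distance, our upper and lower bounds differ by a factor of three. We also show that the two Gaussian parameters can be computed in the mean MDP. No result requires acyclicity, mixing or a lower bound on the variance.

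### 1.1 Related work

**Bayesian RL.** Dirichlet posteriors over MDPs are used by Dearden et al. (1999). Uncertainty Bellman equations bound or characterize the variance of values in acyclic MDPs (O'Donoghue et al., 2018; Luis et al., 2023a), but do not constrain the shape. Mannor et al. (2007) derive second-order approximations of the mean and variance, which Delage and Mannor (2010) use for percentile optimization. The variance formula in Section 4 is this classical delta-method formula. Our contribution there is its dimension-free error bound.

**Gaussian Limits.** Asymptotic results for a fixed model include Su et al. (2025) and, in Bayesian settings, Milz et al. (2026) and Song et al. (2026). Cheng et al. (2026) prove a Berry–Esseen bound for estimated return distributions, with an MDP-dependent constant. The closest finite-sample results that we know concern a *linear* function of *one* Dirichlet vector. Osband and Van Roy (2017) dominate it by a Gaussian. Belomestny et al. (2023) give two-sided Gaussian-type tail bounds when the extreme outcomes have large Dirichlet parameters. We treat the whole nonlinear value, for all parameters.

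**Normal Approximation.** The principle that a small Hessian forces a nearly Gaussian law is that of second-order Poincaré inequalities (Chatterjee, 2009). We couple a martingale with a Gaussian by freezing its volatility, following Eldan et al. (2020), and smooth with the remaining variance as in Bolthausen (1982). Our quantile bound has the form of Tusnády's inequality for the binomial law (Carter and Pollard, 2004). Deriving such bounds from Wasserstein estimates alone generally costs a logarithm (Fang and Koike, 2023), which Lemma 9 avoids. The main new ingredients are Lemmas 1 and 2.

## 2. Background & Notation

We write $\Psi,\varphi$ for the standard normal distribution function and density, and $z_\tau=\Psi^{-1}(\tau)$. The quantile function of $\mu$ is $F_\mu^{-1}$, the 2-Wasserstein distance is $w_2$, and $\|\cdot\|_q$ is the $L^q$ norm. The letters $c,C$ denote positive universal constants that may change between lines. Subscripts on constants indicate their only dependence.

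### 2.1 Markov Decision Processes

Fix a finite MDP with discount $\gamma\in(0,1)$, a stationary policy $\pi$ and an initial state $s_0$. Let $H=1/(1-\gamma)$. Rewards are known and scaled to $[0,1-\gamma]$, so the value $v^p$ under transition function $p$ lies in $[0,1]$. It satisfies $v^p=r^\pi+\gamma p^\pi v^p$, where the superscript $\pi$ denotes averaging over actions.

We call $x=(s,a)$ a *row*, and write $p_{xj}=p(j\mid s,a)$ and $p_xg=\sum_jp_{xj}g(j)$. The occupancy of a row is
$$d_x^p(j)=\sum_{h\ge0}\gamma^{h+1}\,\mathbb P\big((S_h,A_h)=x\mid S_0=j,\,p\big).$$

### 2.2 Bayesian RL

**Assumption 1 (Dirichlet Posterior).** Under the posterior $\Phi$, the rows $P_x\sim\mathrm{Dir}(\alpha_x)$ are independent. Each $\alpha_x$ is an arbitrary positive vector on the possible successors of $x$.

All results are under this assumption. Let $n_x=\sum_j\alpha_{xj}$ and $\bar p=\mathbb E P$. A row with one possible successor is known, and for it we set $n_x=\infty$. Let $n=\min_xn_x$.

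The random value function is $V=v^P$. The value distribution $\mu$ is the law of $V(s_0)$, with mean $m$ and variance $\sigma^2$. We measure coverage by
$$\kappa(p)=\max_x\frac{d^p_x(s_0)}{n_x},\qquad \kappa_2=\|\kappa(P)\|_2,\qquad\kappa_\infty=\sup_p\kappa(p),$$
where $p$ ranges over the support of $\Phi$. We have $\kappa_2\le\kappa_\infty\le H/n$. The quantity $\kappa_2$ can be small even when some rows have no data, provided that the policy rarely reaches them.

### 2.3 The Wright–Fisher Diffusion

The map $p_x\mapsto2\sqrt{n_xp_x}$, applied to the uncertain rows, identifies the interior of the support of $\Phi$ with a product of open spherical orthants. Gradients, Hessians and distances refer to this geodesically convex manifold. In particular,
$$\langle\nabla f,\nabla g\rangle=\sum_xn_x^{-1}\operatorname{Cov}_{p_x}(\partial_xf,\partial_xg),\qquad \partial_xf=(\partial f/\partial p_{xj})_j .$$
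Let $Q_t$ be the semigroup of the diffusion with generator
$$\mathcal L=\sum_x\Big[\frac1{n_x}\sum_{j,k}p_{xj}(\delta_{jk}-p_{xk})\partial_{xj}\partial_{xk}+\sum_j(\bar p_{xj}-p_{xj})\partial_{xj}\Big].$$
Its rows are independent Wright–Fisher diffusions with rescaled time. We use two classical facts (Ethier and Griffiths, 1993; Griffiths and Spanò, 2010, Section 2).

- **(W1)** The diffusion is reversible for $\Phi$, and $-\mathbb E[g\mathcal Lf]=\mathbb E\langle\nabla f,\nabla g\rangle$. Orthogonal polynomials of degree $k_x$ in each row $x$ are eigenfunctions, with eigenvalue $-\sum_xk_x(k_x+n_x-1)/n_x$.
- **(W2)** The state $P'$ at time $t>0$, started from $p$, is obtained independently in each row as follows. Draw an integer $N_x\ge0$ whose law depends only on $(n_x,t)$. Draw $N_x$ samples from $p_x$. Then draw $P'_x\sim\mathrm{Dir}(\alpha_x+\text{sample counts})$.

By (W1), smooth functions satisfy
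$$\operatorname{Var}(Q_tf)\le e^{-2t}\operatorname{Var}f,\qquad\operatorname{Var}f\le\mathbb E|\nabla f|^2,\tag{1}$$
with equality for affine $f$.

## 3. The Shape of the Value Distribution

In this section we compare $\mu$ with the Gaussian of the same mean and variance. Proofs are in Appendix A. The argument uses only the fact that a value can be estimated by simulation.

**Definition.** A *simulator* is a randomized procedure that makes a bounded number of adaptive calls and outputs a number in $[0,1]$. A call to row $x$ returns a fresh sample from $p_x$. If $f(p)$ is the expected output and $c_x(p)$ is the expected number of calls to $x$, we say that $f$ is *simulable with cost* $\kappa_f(p)=\max_xc_x(p)/n_x$.

Simulable functions are polynomials. Their cost bounds their curvature.

**Lemma 1.** *If $f$ is simulable, then $\|\nabla^2f(p)\|_{\rm op}\le\kappa_f(p)$ at every interior point $p$.*

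Running the diffusion makes a function cheaper to simulate.

**Lemma 2.** *If $f$ is simulable, then so is $Q_tf$, with*
$$\kappa_{Q_tf}\le e^{-t}\sup\kappa_f\qquad\text{and}\qquad\kappa_{Q_tf}^2\le e^{-t}\,Q_t(\kappa_f^2).$$

Together, these lemmas control the Hessian of $Q_tf$ at all times, however small the Dirichlet parameters are. The value is therefore the endpoint of a martingale with nearly deterministic volatility, which leads to the main result.

**Theorem 3.** *For every MDP, policy and level $\tau\in(0,1)$,*
$$w_2\big(\mu,\mathcal N(m,\sigma^2)\big)\le\min\{\sqrt2\,\kappa_\infty,\;2\kappa_2\},\tag{2}$$
$$\big|F_\mu^{-1}(\tau)-m-\sigma z_\tau\big|\le\min\{C(1+z_\tau^2)\,\kappa_\infty,\;C_\tau\,\kappa_2\}.\tag{3}$$

Thus a value distribution can be markedly non-Gaussian, with $w_2$ distance comparable to $\sigma$, only if $\sigma=O(\kappa_2)$. The bounds in terms of $\kappa_\infty$ are optimal up to constants.

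**Proposition 4.** *For every $\gamma,\tau\in(0,1)$ and all sufficiently large $n$, there is a two-state MDP with $\kappa_\infty=\gamma H/n$ for which the left side of (3) is at least $c(1+z_\tau^2)\kappa_\infty$. The constant $\sqrt2$ in (2) cannot be replaced by any number below $\sqrt2/3$.*

## 4. Quantiles from the Mean MDP

When the MDP has cycles, $m$ need not equal the value of the mean MDP. We now show that the mean MDP still determines both $m$ and $\sigma$ to order $H/n$. Let $\bar v=v^{\bar p}$ and $\bar d_x=d^{\bar p}_x(s_0)$, and define
$$\ell=\sum_x\bar d_x(P_x-\bar p_x)\bar v,\qquad\hat\sigma^2=\operatorname{Var}\ell=\sum_x\frac{\bar d_x^{\,2}\operatorname{Var}_{\bar p_x}(\bar v)}{n_x+1}.$$

**Theorem 5.** *For every MDP and policy, $\;\|V(s_0)-\bar v(s_0)-\ell\|_2\le17H/n$.*

**Corollary 6.** *For all $\tau\in(0,1)$,*
$$\big|F_\mu^{-1}(\tau)-\bar v(s_0)-\hat\sigma z_\tau\big|\le\frac{C(1+z_\tau^2)}{(1-\gamma)\,n}.\tag{4}$$

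*Proof.* Since $\mathbb E\ell=0$, Theorem 5 bounds both $|m-\bar v(s_0)|$ and $|\sigma-\hat\sigma|$ by $17H/n$. Combine this with (3). ∎

One linear system gives $\bar v$, its transpose gives $\bar d$, and (4) then gives every quantile. The first example below compares this with EQR. The second shows that Theorem 3 is informative even when $n$ is small.

**Example 1 (Two Branches).** From $s_0$, the policy chooses uniformly between two actions that lead surely to $s_1$ and $s_2$. From $s_i$, the agent reaches a rewarding state with probability $X_i\sim\mathrm{Beta}(n/2,n/2)$, and the episode then ends. This MDP is acyclic, and $V(s_0)=b(X_1+X_2)/2$ for a constant $b>0$.

The EQR target uses the same quantile index at every successor state. Given exact quantiles at $s_1$ and $s_2$, its targets at $s_0$ are therefore the quantiles of $bX_1$. At any represented level $\tau\ne1/2$, its error is asymptotic to
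$$b\,(1-2^{-1/2})\,\frac{|z_\tau|}{2\sqrt n},$$
however many quantiles it stores. The error in (4) is $O(1/n)$.

**Example 2 (Sparse On-Policy Data).** Take an MDP with $L$ layers and a deterministic policy. Let $\alpha$ be the transition counts of any $K$ complete episodes of this policy from $s_0$, with no prior mass.

By the splitting and aggregation properties of the Dirichlet law, the state distribution in each layer is Dirichlet, with the visit counts as parameters. A row visited $i\ge1$ times thus has a $\mathrm{Beta}(i,K-i)$ visit probability, whose $k$-th moment is at most $k!\,(i/K)^k$. There are at most $KL$ such rows, so $\mathbb E\kappa(P)^k\le KL\,k!/K^k$. Taking $k=\lceil2+\log KL\rceil$ and applying (2) gives
$$w_2\big(\mu,\mathcal N(m,\sigma^2)\big)\le\frac{2e\,(3+\log KL)}{K}.$$
This holds even if almost every state was visited only twice.

## 5. Policy Optimization with Gaussian Quantiles

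Many objectives are averages of quantiles, $J(\pi)=\int F_\mu^{-1}(\tau)\,\nu(d\tau)$, for a probability measure $\nu$ on $(0,1)$. Examples are percentiles and conditional value-at-risk (CVaR).

**Corollary 7.** *Suppose $I=\int(1+z_\tau^2)\,d\nu<\infty$, and let $\chi=\int z_\tau\,d\nu$. In any class of stationary policies, a maximizer of $\bar v(s_0)+\chi\hat\sigma$ is within $CIH/n$ of optimal for $J$.*

*Proof.* Integrate (4) against $\nu$. The resulting bound holds for every policy. ∎

For CVaR at level $\delta$, we have $I=O(\log(e/\delta))$. Up to this error, all these objectives reduce to a mean plus a multiple of a standard deviation. The optimistic objective of Luis et al. (2023b) corresponds to $\chi=1$. We make no claim about the complexity of the maximization.

## 6. Conclusions

Under independent Dirichlet posteriors, two numbers describe the value distribution of any finite MDP up to an error linear in the coverage ratio, and this error is optimal in the worst case. Richer representations can matter when coverage is poor, when $\sigma$ is itself as small as that error, or at extreme quantile levels. They can also matter for mixture posteriors and neural ensembles, which our results do not cover. We have not computed $C$ or optimized $C_\tau$.

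## Appendix A. Theory Proofs

### Proof of Lemma 1

Take a tangent vector $\dot p_{xj}=p_{xj}\zeta_{xj}$, where $p_x\zeta_x=0$. Its squared length is $\sum_xn_xb_x^2$, with $b_x^2=p_x\zeta_x^2$. Its geodesic is
$$\sqrt{p_{xj}(t)}=\sqrt{p_{xj}}\,\Big(\cos\frac{tb_x}2+\frac{\zeta_{xj}}{b_x}\sin\frac{tb_x}2\Big),$$
where rows with $b_x=0$ stay fixed. At $t=0$, the first two derivatives of $\log p_{xj}(t)$ are $\zeta_{xj}$ and $-(\zeta_{xj}^2+b_x^2)/2$.

Run the simulator under $p$, with calls $x_i$, answers $j_i$ and output $O$. Put
$$U=\sum_i\zeta_{x_ij_i},\qquad U'=\tfrac12\sum_i\big(\zeta_{x_ij_i}^2+b_{x_i}^2\big).$$
Differentiating the likelihood ratio of the run twice gives
$$\nabla^2f(\dot p,\dot p)=\mathbb E[OU^2]-\mathbb E[OU'].$$
The summands of $U$ are martingale differences, so
$$\mathbb EU^2=\mathbb EU'=\sum_xc_x(p)b_x^2\le\kappa_f(p)|\dot p|^2.$$
Since $O\in[0,1]$, both $\mathbb E[OU^2]$ and $\mathbb E[OU']$ lie in $[0,\kappa_f(p)|\dot p|^2]$. ∎

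### Proof of Lemma 2

Draw $(N_x)$ as in (W2). Give row $x$ an urn containing weight $\alpha_{xj}$ of each colour $j$, together with $N_x$ sealed balls of weight one.

Run the simulator for $f$. Whenever it calls $x$, draw from that urn in proportion to weight. If the ball is sealed, open it by making one true call to $p_x$, which fixes its colour. Answer with the colour drawn, replace the ball, and add one unit of that colour.

Opening every ball in advance would not change the law of the answers. The urns would then be Pólya urns, whose draws are conditionally i.i.d. from the rows of $P'$ in (W2) (Blackwell and MacQueen, 1973). Hence the new procedure simulates $Q_tf$.

Given $(N_x)$ and the past, a simulated call to $x$ causes a true call with probability at most $\omega_x=N_x/(n_x+N_x)$. The expected number of true calls to $x$ is thus at most $\mathbb E[\omega_xc_x(P')]$, and
$$\kappa_{Q_tf}(p)\le\max_x\mathbb E[\omega_x\,\kappa_f(P')].$$
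By (W2), $\mathbb EP'_x-\bar p_x=(\mathbb E\omega_x)(p_x-\bar p_x)$. By (W1), this equals $e^{-t}(p_x-\bar p_x)$ for all $p$. So $\mathbb E\omega_x^2\le\mathbb E\omega_x=e^{-t}$. The first claim follows directly, and the second by Cauchy–Schwarz. ∎

### Proof of Theorem 3

**Reduction.** Fix $k$ and draw $T$ with $\mathbb P(T=h)=(1-\gamma)\gamma^h$. If $T>k$, output zero. Otherwise simulate $T$ transitions and output $Hr(S_T,A_T)$. This simulator has cost at most $\kappa(p)$, and its expected output converges to $v^p(s_0)$ uniformly as $k\to\infty$.

Means, variances and quantiles converge under uniform limits. It therefore suffices to prove the theorem for $f(P)$, where $f$ is simulable with $\kappa_f\le\kappa$. We let $m,\sigma$ refer to $f(P)$.

**Martingale.** Let $(X_t)_{t\le0}$ be the stationary diffusion. For $u\in(0,1]$, set
$$f_u=Q_{\log(1/u)}f,\qquad M_u=f_u(X_{\log u})-m.$$
By (W1), $f_u-m$ is a finite sum of fixed polynomials multiplied by powers of $u$ with exponent at least one. So $M$ is a continuous martingale with $M_0=0$, and $M_1$ has the law of $f(P)-m$. By (1), $\mathbb EM_u^2\le u\sigma^2$.

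By Itô's formula, on a possibly enlarged space there is a Brownian motion $B$ with
$$M_u=\int_0^u\Lambda\,dB,\qquad\Lambda_u=\sqrt{2/u}\;|\nabla f_u|(X_{\log u}),$$
and $\Lambda$ is bounded.

**Volatility.** For $\delta>0$, Lemma 1 shows that the smooth function $(|\nabla f_u|^2+\delta)^{1/2}$ has gradient norm at most $\kappa_{f_u}$. Apply (1) and Lemma 8 to it, let $\delta\to0$, and use Lemma 2. For $q\ge2$, this gives
$$\operatorname{Var}\Lambda_u\le\min\{2u\kappa_\infty^2,\;2\kappa_2^2\},\qquad\|\Lambda_u-\mathbb E\Lambda_u\|_q\le C\sqrt q\,\kappa_\infty .$$
Let $\lambda_u=\|\Lambda_u\|_2$. Since $0\le\lambda_u-\mathbb E\Lambda_u\le(\operatorname{Var}\Lambda_u)^{1/2}$,
$$\|\Lambda_u-\lambda_u\|_2^2\le\min\{4u\kappa_\infty^2,\;4\kappa_2^2\},\qquad\|\Lambda_u-\lambda_u\|_q\le C\sqrt q\,\kappa_\infty.\tag{5}$$

**Conclusion.** The variable $\int_0^1\lambda\,dB$ has law $\mathcal N(0,\sigma^2)$. Itô's isometry and (5) give (2). For (3), apply Lemma 9 twice: with $q=2+z_\tau^2$, $\beta=1$, $\varepsilon=C\sqrt q\,\kappa_\infty$, and with $q=2$, $\beta=1+z_\tau^2$, $\varepsilon=2\kappa_2$. ∎

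### Proof of Proposition 4

Let $s_0$ have reward zero. With probability $X\sim\mathrm{Beta}(a,n-a)$ it moves to an absorbing state of value one, and otherwise it stays. Then $\kappa_\infty=\gamma H/n$ and
$$V(s_0)/\kappa_\infty=nX/(1+\gamma HX).$$
For fixed $a$ and $n\to\infty$, this converges to $\mathrm{Gamma}(a)$ in law and in all moments. The signed error in (3), divided by $\kappa_\infty$, therefore tends to $e_a(z_\tau)$, where
$$e_a(z)=F^{-1}_{\mathrm{Gamma}(a)}(\Psi(z))-a-\sqrt a\,z.$$
The Cornish–Fisher expansion gives $e_a(z)\to(z^2-1)/3$ as $a\to\infty$. The continuous function $e_1(z)=-\log(1-\Psi(z))-1-z$ is nonzero at $z=\pm1$. Hence $\sup_a|e_a(z)|\ge c(1+z^2)$, which proves the first claim.

The squared $w_2$ distance is the integral of the squared quantile error over $\tau$. The second claim follows from Fatou's lemma and $\int(z^2-1)^2\varphi(z)\,dz/9=2/9$. ∎

### Proof of Theorem 5

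Write $\varepsilon=H/n$ and $\Delta=V-\bar v$, so $|\Delta|\le1$. In sums over rows, $s$ denotes the state of $x$. Note that $\sum_x\bar d_x\le H$. Define the random quadratic form $\mathcal E(g)=\sum_x\bar d_x\operatorname{Var}_{P_x}(g)$.

The resolvent identity gives $\Delta(s_0)=\sum_x\bar d_x(P_x-\bar p_x)V$. The remainder to be bounded is therefore
$$D=\sum_x\bar d_x(P_x-\bar p_x)\Delta .$$

**Three tools.** First, let $g=(g_j)$ be smooth in $P$ with $\partial_{xk}g_j=b_jb'_k$. Applying (W1) to the pairs $(p_{xj},g_j)$ and summing over $j$ gives
$$\mathbb E[(P_x-\bar p_x)g]=n_x^{-1}\,\mathbb E\operatorname{Cov}_{P_x}(b,b').\tag{6}$$
This extends additively to sums of such products. Differentiating the Bellman equation gives $\partial_{xk}V(j)=d^P_x(j)V(k)$.

Second, let $G=(I-\gamma P^\pi)^{-1}$ and
$$Y_x(j)=d_x^P(s)-d_x^P(j)=\gamma\pi(a\mid s)\big(G(s,s)-G(j,s)\big)\in[0,H].$$
The identity $G(s,s)=1+\gamma\sum_jP^\pi(j\mid s)G(j,s)$ and the bound $P^\pi(j\mid s)\ge\pi(a\mid s)P_{xj}$ imply $P_xY_x\le1$. Thus
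$$\sum_x\bar d_x\,P_xY_x^2\le H^2.\tag{7}$$

Third, if $g=b+\gamma p^\pi g$, then
$$\sum_x\bar d_x\operatorname{Var}_{p_x}(g)\le\sum_x\bar d_x\Big[(p_x-\bar p_x)g^2+\frac2\gamma g(s)b(s)\Big].\tag{8}$$
Indeed, shifting time by one step gives $\sum_x\bar d_x\bar p_xg^2\le\gamma^{-1}\sum_x\bar d_xg(s)^2$. Averaging $(p_xg)^2\ge2g(s)p_xg-g(s)^2$ over actions gives
$$\sum_x\bar d_x(p_xg)^2\ge\sum_x\bar d_x\Big[\Big(\frac2\gamma-1\Big)g(s)^2-\frac2\gamma g(s)b(s)\Big].$$
Subtracting, and using $2/\gamma-1\ge1/\gamma$, proves (8).

**Bounding $\mathcal E(\Delta)$.** Applying (8) with $(p,g,b)=(\bar p,\bar v,r^\pi)$ gives $\sum_x\bar d_x\operatorname{Var}_{\bar p_x}(\bar v)\le2$. Hence $\mathbb E\mathcal E(\bar v)\le2$ and $\hat\sigma^2\le2\varepsilon$. If $\varepsilon>1/12$, then $\|D\|_2\le1+\sqrt{2\varepsilon}\le17\varepsilon$. So assume $\varepsilon\le1/12$.

Applying (8) with $p=P$, $g=\Delta$ and $b=\gamma(P^\pi-\bar p^\pi)\bar v$ gives
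$$\mathcal E(\Delta)\le\sum_x\bar d_x(P_x-\bar p_x)\big[\Delta^2+2\Delta(s)\bar v\big].$$
The $j$-th entry of the bracket has $\partial_{xk}$-derivative $2[d_x^P(s)V(j)-\Delta(j)Y_x(j)]V(k)$. By (6), (7) and Cauchy–Schwarz,
$$\mathbb E\mathcal E(\Delta)\le2\varepsilon\,\mathbb E\big[\mathcal E(V)+\mathcal E(V)^{1/2}\big]\le\varepsilon\big(1+3\,\mathbb E\mathcal E(V)\big).$$
Also $\mathbb E\mathcal E(V)\le4+2\,\mathbb E\mathcal E(\Delta)$. It follows that $\mathbb E\mathcal E(\Delta)\le26\varepsilon$ and $\mathbb E\mathcal E(V)\le9$.

**Affine part of $D$.** Let $\xi$ be affine in $P$ with $\|\xi\|_2\le1$. Then $\mathbb E|\nabla\xi|^2\le1$, by the equality case of (1). By (6),
$$\mathbb E[D\xi]=\sum_x\frac{\bar d_x}{n_x}\,\mathbb E\big[\operatorname{Cov}_{P_x}(\Delta,\partial_x\xi)-\xi\operatorname{Cov}_{P_x}(Y_x,V)\big].$$
Cauchy–Schwarz and (7) give
$$|\mathbb E[D\xi]|\le\sqrt{\varepsilon\,\mathbb E\mathcal E(\Delta)}+\varepsilon\sqrt{\mathbb E\mathcal E(V)}\le9\varepsilon.$$

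**Remaining part of $D$.** Now let $\xi$ be orthogonal to all affine functions, with $\|\xi\|_2\le1$. Then $\mathbb E[D\xi]=\mathbb E[V(s_0)\xi]$. Let $\mathcal G_k$ be generated by $k$ conditionally independent samples from each row of $P$.

The operator $\xi\mapsto\mathbb E[\mathbb E[\xi\mid\mathcal G_k]\mid P]$ is a tensor product of self-adjoint one-row operators. By the Dirichlet and multinomial moment formulas, the operator for row $x$ multiplies a monomial of degree $i$ by
$$\prod_{j<i}\frac{k-j}{n_x+k+j}\le\Big(\frac{k}{n+k}\Big)^i,$$
up to terms of lower degree. These factors are therefore its eigenvalues on the orthogonal polynomials. Since $\xi$ has only components of total degree at least two, $\|\mathbb E[\xi\mid\mathcal G_k]\|_2\le k/n$.

The expected reward at step $k$ equals $\mathbb E[O_k\mid P]$ for a $\mathcal G_k$-measurable $O_k\in[0,1-\gamma]$. Hence
$$|\mathbb E[V(s_0)\xi]|\le\sum_k(1-\gamma)\gamma^k\,k/n\le\varepsilon.$$
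Adding the two parts gives $\|D\|_2\le10\varepsilon$. ∎

### A.1 Supporting Lemmas

**Lemma 8.** *If $g$ is 1-Lipschitz for the distance of Section 2.3, then $\|g(P)-\mathbb Eg(P)\|_q\le C\sqrt q$ for all $q\ge2$.*

*Proof.* We use the transport inequality of Bobkov and Ledoux (2000), in the form of Cordero-Erausquin (2017, Proposition 1). Suppose $\Phi$ has density proportional to $e^{-U}$ on a Euclidean space, with $U$ smooth and convex. Then for every absolutely continuous law $\nu$,
$$\inf\mathbb E\big[U(\theta')-U(\theta)-U'(\theta)(\theta'-\theta)\big]\le\mathrm{KL}(\nu\|\Phi),$$
where the infimum is over couplings of $\theta\sim\Phi$ and $\theta'\sim\nu$.

In the coordinates $\theta_{xj}=\log(p_{xj}/p_{x1})$, our posterior has this form with $U=-\sum\alpha_{xj}\log p_{xj}$. The bracket equals $\sum_xn_x\mathrm{KL}(p_x\|p'_x)$.

Let $\vartheta_x$ be the angle between $\sqrt{p_x}$ and $\sqrt{p_x'}$. By Jensen's inequality, $\mathrm{KL}(p_x\|p'_x)\ge-2\log\cos\vartheta_x\ge\vartheta_x^2$. The squared distance from $p$ to $p'$ is $4\sum_xn_x\vartheta_x^2$. Hence
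$$|\mathbb E_\nu g-\mathbb E_\Phi g|\le2\sqrt{\mathrm{KL}(\nu\|\Phi)}.$$
The Gibbs variational principle gives $\log\mathbb Ee^{t(g-\mathbb Eg)}\le t^2$ for all real $t$, which implies the claim. ∎

**Lemma 9.** *Let $M_u=\int_0^u\Lambda\,dB$ on $[0,1]$, with $\Lambda$ bounded and progressively measurable. Put $\lambda_u=\|\Lambda_u\|_2$ and $\sigma^2=\mathbb EM_1^2$. Suppose that, for some $q\ge2$ and all $u$,*
$$\mathbb EM_u^2\le u\sigma^2,\qquad\|\Lambda_u-\lambda_u\|_q\le\varepsilon.$$
*If $z^2\le\beta q$, then the $\Psi(z)$-quantile of $M_1$ is within $C_\beta\sqrt q\,\varepsilon$ of $\sigma z$.*

*Proof.* We may assume $\sigma=1$ and $\varepsilon>0$. Set
$$\eta=\sqrt q\,\varepsilon,\qquad W_u=\int_0^u\lambda\,dB,\qquad\rho_u=\int_u^1\lambda_t^2\,dt\ge1-u.$$
The hypothesis on $z$ implies that
$$\varphi(y)^{-1/q}\le C_\beta\quad\text{and}\quad1+|y|\le C_\beta\sqrt q\qquad\text{for }|y|\le|z|+1.\tag{9}$$

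**A bound on distribution functions.** Suppose $\varepsilon\le1/2$. Choose $u_0$ with $\rho_{u_0}=\varepsilon^2$, and let $M'=M_{u_0}+W_1-W_{u_0}$. Then $\mathbb E(M_1-M')^2\le\varepsilon^2(1-u_0)\le\varepsilon^4$, so
$$\mathbb P(|M_1-M'|>\varepsilon)\le\varepsilon^2.\tag{10}$$
We claim that, for every $y$,
$$|\mathbb P(M'\le y)-\Psi(y)|\le4\varepsilon(1+|y|)\varphi(y)^{1-1/q}+C\varepsilon^{5/4}.\tag{11}$$

Let $\psi(t)=|t|\varphi(t)$ and $Z_u=\psi((y-M_u)/\sqrt{\rho_u})\in[0,1]$. Apply Itô's formula to $\Psi((y-M_u)/\sqrt{\rho_u})$ on $[0,u_0]$. Then use $|\Lambda^2-\lambda^2|\le2\lambda|\Lambda-\lambda|+(\Lambda-\lambda)^2$ and Hölder's inequality. The left side of (11) is at most
$$\int_0^{u_0}\frac{\mathbb E\big[|\Lambda_u^2-\lambda_u^2|Z_u\big]}{2\rho_u}\,du\le\int_0^{u_0}\frac{\varepsilon\lambda_u(\mathbb EZ_u)^{1-1/q}+\varepsilon^2}{\rho_u}\,du.\tag{12}$$

To bound $\mathbb EZ_u$, first replace $M_u$ by $W_u$. Given $W_1=y$, the variable $(W_1-W_u)/\sqrt{\rho_u}$ has law $\mathcal N(\sqrt{\rho_u}\,y,\,1-\rho_u)$. Therefore
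$$\mathbb E\,\psi\Big(\frac{y-W_u}{\sqrt{\rho_u}}\Big)=\varphi(y)\,\mathbb E\big[|W_1-W_u|\;\big|\;W_1=y\big]\le\sqrt{\rho_u}\,(1+|y|)\varphi(y).$$
The replacement costs at most $C\varepsilon^{2/3}$, because $\|M_u-W_u\|_2\le\varepsilon$:

- If $\rho_u\ge1/2$, this follows because $\psi$ is Lipschitz.
- If $\rho_u<1/2$, then $W_u$ has density at most one. Chebyshev's inequality bounds its Kolmogorov distance from $M_u$ by $2\varepsilon^{2/3}$, and $\psi$ has bounded variation.

Since $1/2\le1-1/q\le1$, we obtain
$$(\mathbb EZ_u)^{1-1/q}\le\rho_u^{1/4}(1+|y|)\varphi(y)^{1-1/q}+C\varepsilon^{1/3}.$$
On $[0,u_0]$ we have $d\rho_u=-\lambda_u^2\,du$ and $\rho_u\ge\max\{1-u,\varepsilon^2\}$. Thus $\int\lambda^2\rho^{-3/4}$ and $\int\rho^{-3/4}$ are at most $4$, while $\int\lambda^2/\rho$ and $\int1/\rho$ are at most $1+2\log(1/\varepsilon)$. Substituting into (12) and applying Cauchy–Schwarz proves (11).

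We now split into two cases, using a constant $K\ge1$ that depends only on $\beta$.

**Case $\eta\le\varphi(z)^4/K$.** Here $\varepsilon\le1/2$ and $\varepsilon^{1/4}\le\varphi(z)$. Put $y_\pm=z\pm K\eta$. On $[y_-,y_+]$, the density $\varphi$ is within a factor of two of $\varphi(z)$. By (9) and (11),
$$|\mathbb P(M'\le y_\pm)-\Psi(y_\pm)|+\varepsilon^2\le C'_\beta\,\eta\,\varphi(z),$$
where $C_\beta'$ does not depend on $K$. On the other hand, $|\Psi(y_\pm)-\Psi(z)|\ge K\eta\varphi(z)/2$. Fix $K=2C'_\beta+1$. Then (10) gives
$$\mathbb P(M_1\le y_--\varepsilon)<\Psi(z)<\mathbb P(M_1\le y_++\varepsilon),$$
so the quantile is within $(K+1)\eta$ of $z$.

**Case $\eta>\varphi(z)^4/K$.** Put $b=\varphi(z)^4/K$. Each of the intervals $[z-b,z]$ and $[z,z+b]$ has Gaussian mass at least $\delta=b\,\varphi(|z|+1)$. By (9), $\delta^{-1/q}\le C_\beta$.

For $q\ge2$, continuous martingales started at zero satisfy $\|N_1\|_q\le C_0\sqrt q\,\|\langle N\rangle_1^{1/2}\|_q$, with $C_0$ universal (Davis, 1976). Together with Minkowski's inequality, this gives $\|M_1-W_1\|_q\le C_0\eta$.

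With $t=2C_0\delta^{-1/q}\eta$, Markov's inequality gives $\mathbb P(|M_1-W_1|>t)<\delta$. Hence
$$\mathbb P(M_1\le z-b-t)<\Psi(z)<\mathbb P(M_1\le z+b+t),$$
and $b+t\le C_\beta\eta$. ∎

## References

- Belomestny, Ménard, Naumov, Tiapkin and Valko (2023). Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms. arXiv:2304.03056.
- Blackwell and MacQueen (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.*
- Bobkov and Ledoux (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.*
- Bolthausen (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.*
- Carter and Pollard (2004). Tusnády's inequality revisited. *Ann. Statist.*
- Chatterjee (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields.*
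- Cheng, Peng and Zhang (2026). Statistical efficiency and inference of quantile distributional reinforcement learning. arXiv:2607.08444.
- Cordero-Erausquin (2017). Transport inequalities for log-concave measures, quantitative forms and applications. *Canad. J. Math.*; arXiv:1504.06147.
- Davis (1976). On the $L^p$ norms of stochastic integrals and other martingales. *Duke Math. J.*
- Dearden, Friedman and Andre (1999). Model based Bayesian exploration. *UAI.*
- Delage and Mannor (2010). Percentile optimization for Markov decision processes with parameter uncertainty. *Oper. Res.*
- Eldan, Mikulincer and Zhai (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*
- Ethier and Griffiths (1993). The transition function of a Fleming–Viot process. *Ann. Probab.*
- Fang and Koike (2023). From $p$-Wasserstein bounds to moderate deviations. *Electron. J. Probab.*
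- Griffiths and Spanò (2010). Diffusion processes and coalescent trees. arXiv:1003.4650.
- Luis, Bottero, Vinogradska, Berkenkamp and Peters (2023a). Model-based uncertainty in value functions. *AISTATS.*
- Luis, Bottero, Vinogradska, Berkenkamp and Peters (2023b). Value-distributional model-based reinforcement learning. arXiv:2308.06590.
- Mannor, Simester, Sun and Tsitsiklis (2007). Bias and variance approximation in value function estimates. *Management Sci.*
- Milz, Shapiro and Zhou (2026). Stochastic optimal control with side information and Bayesian learning. arXiv:2602.22047.
- O'Donoghue, Osband, Munos and Mnih (2018). The uncertainty Bellman equation and exploration. *ICML.*
- Osband and Van Roy (2017). Gaussian-Dirichlet posterior dominance in sequential learning. arXiv:1702.04126.
- Song, Wang and Zhou (2026). Evolving robustness–exploration trade-off in online reinforcement learning. arXiv:2605.24345.
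- Su, Banerjee and Klabjan (2025). Central limit theorems for transition probabilities of controlled Markov chains. arXiv:2508.01517.
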